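# LIMITS TO THE SMOOTHNESS OF STRONGLY EXACT PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty function is strongly exact, in the sense of Di Pillo and Grippo, when its local and global minimizers are the local and global solutions of the constrained problem. For every $k\ge3$ we construct a bound constrained problem in $k+3$ variables, with objective of class $C^k$, for which no function of class $C^2$, of any form, is strongly exact. No such function can even have the correct global minimizers and a local minimum at every local solution. For this weaker property we determine the best smoothness that can be guaranteed for inequality constrained problems with $C^k$ data in $n$ variables, assuming a compact feasible set and the constraint qualifications of Di Pillo and Grippo. It is $C^\infty$ for $n\le k$, $C^k$ for $n=k+1$, $C^2$ for $n=k+2$, and $C^1$ for $n\ge k+3$. The same answer holds for strong exactness, except possibly when $n=k+2$.

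**Key words.** exact penalty functions, nonlinear programming, local minimizers, Morse–Sard theorem

**AMS subject classifications.** 90C30, 49M37, 58K05

## 1. Introduction

Exact penalty functions replace a constrained problem by one unconstrained problem in the same variables. The classical ones are nondifferentiable [1], [3], [10]. Multiplier functions make it possible to obtain continuous first derivatives, as shown in [8] for equality constraints and in [9] for inequality constraints; see [7], [11] for later developments.

Di Pillo and Grippo [5] studied both classes by means of definitions that refer only to the minimizers of the penalty function, and not to its expression. Their notion of *strong exactness* requires that the global minimizers and the local minimizers be the correct ones. They established it for the continuously differentiable function of [9], under constraint qualifications and the assumption that the local solutions form finitely many isolated compact sets.

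The second derivatives of this function are in general discontinuous, and it is natural to ask whether a better construction could remove the discontinuities. Continuous second derivatives are available when there are only equality constraints [8], or when bounds are kept as explicit constraints [13]. In the negative direction, it is well known that a smooth nonnegative penalty term vanishing on the feasible set does not in general give exactness (see [1] and [6, Remark 3]). That argument concerns one form of penalty function, and multiplier functions escape it. We know of no earlier bound on smoothness that applies to all functions satisfying the definitions of [5].

This paper gives such a bound. We call a function *faithful* if its global minimizers are the global solutions and every local solution is among its local minimizers. Strongly exact functions are faithful. For inequality constrained problems in $n$ variables with $C^k$ data, $k\ge3$, that satisfy the regularity assumptions of § 2, the largest $r$ for which a faithful function of class $C^r$ always exists is

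$$
r(n,k)=\begin{cases}\infty, & n\le k,\\ k, & n=k+1,\\ 2, & n=k+2,\\ 1, & n\ge k+3.\end{cases}\tag{1}
$$

The counterexamples have only bound constraints. They exclude even functions that are designed for the particular problem, with knowledge of all its solutions, and whose values are unrelated to those of the objective. For $n\ne k+2$ the class (1) is attained by a strongly exact function. For $n=k+2$ we obtain only a faithful function, and we leave open whether a strongly exact $C^2$ function always exists.

The obstruction has a simple source. Near a corner of the feasible set, two local solutions at a distance of order $\rho$ can have objective values that differ by $\rho^2$. The values of a $C^2$ function at two such stationary points differ by $o(\rho^2)$. We connect a global solution to a nonglobal one through $\rho^{-2}$ such pairs, for a sequence of values of $\rho$ tending to zero. To do so with a $C^k$ objective, we use the nested cube construction by which Whitney [16] obtained a function that is not constant on a connected set of critical points.

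Section 2 states the problem and the known results that we need. Section 3 gives the definitions and the basic estimate. The construction is carried out in § 4, and the counterexamples are derived in § 5. In § 6 we prove that (1) is attained.

## 2. Problem statement and known results

We consider the problem

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le0,
$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^k$, and $k\ge3$ is an integer. We write $\mathcal F$ for the feasible set, $\mathcal L$ for the set of local solutions, and $\mathcal T$ for the set of Kuhn–Tucker points. The set of points of $\mathcal T$ with at least $\nu$ active constraints is $\mathcal T_\nu$. A prime on a vector or matrix denotes transposition, and $C$ denotes constants that may change from line to line.

Problem (P) is called *regular* with respect to a compact set $\mathcal D$ if $\mathcal F$ is nonempty and contained in the interior $\mathring{\mathcal D}$, and the following conditions hold at every $x\in\mathcal D$.

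* (LICQ) The gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent.
* (EMFCQ) There is a vector $h$ such that $\nabla g_i(x)'h<0$ whenever $g_i(x)\ge0$.

Minimization over a box $a\le x\le b$, with $a<b$, is regular with respect to every compact set that contains the box in its interior.

For a regular problem, let $A(x)$ be the Jacobian of $g$, fix $\gamma\ne0$, and put

$$
B(x):=A(x)A(x)'+\gamma^2\operatorname{diag}(g_i(x)^2),\qquad \lambda(x):=-B(x)^{-1}A(x)\nabla f(x).
$$

The matrix $B(x)$ is positive definite on $\mathcal D$ by the LICQ. With $w_i(x;\varepsilon):=\max[g_i(x),-\varepsilon\lambda_i(x)/2]$, two of the functions studied in [5] are

$$
J(x;\varepsilon):=f(x)+\frac1\varepsilon\max[0,g_1(x),\dots,g_m(x)],
$$

$$
W(x;\varepsilon):=f(x)+\lambda(x)'w(x;\varepsilon)+\frac1\varepsilon\|w(x;\varepsilon)\|^2 .
$$

The first lemma is contained in [5, Thms. 4, 6 and Props. 5, 6, 13].

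**LEMMA 1.** *Let* (P) *be regular. For all sufficiently small $\varepsilon>0$:*

(a) *the global minimizers of $J$, and those of $W$, on $\mathring{\mathcal D}$ are exactly the global solutions of* (P)*, and their local minimizers belong to $\mathcal L$;*

(b) *at every point of $\mathcal D\setminus\mathcal T$, some directional derivative of $J$ is negative;*

(c) *$w(x;\varepsilon)=0$ for all $x\in\mathcal T$.*

The next lemma follows by compactness from the local error bound of Robinson [14].

**LEMMA 2.** *Let* (P) *be regular. On every compact subset of $\mathbb R^n$ we have $\operatorname{dist}(x,\mathcal F)\le C\max[0,g_1(x),\dots,g_m(x)]$ for some constant $C$.*

We also use the theorem of Morse [12]: a real function of class $C^d$ on an open subset of $\mathbb R^d$ maps its stationary points to a set of measure zero.

**LEMMA 3.** *If* (P) *is regular and $n-\nu\le k$, then $f(\mathcal T_\nu)$ is compact and has measure zero.*

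*Proof.* The LICQ implies that $\mathcal T$ is compact, and hence so is $\mathcal T_\nu$. A Kuhn–Tucker point with active set $I$ is a stationary point of the restriction of $f$ to the $C^k$ manifold where the $g_i$, $i\in I$, vanish and have independent gradients. For $|I|\ge\nu$ this manifold has dimension at most $k$, so Morse's theorem applies. □

## 3. Definitions of exactness and a necessary condition

The penalty parameter plays no role in the question of existence, so we state the definitions for a single function.

**DEFINITION 1.** A continuous function $F:\mathring{\mathcal D}\to\mathbb R$ is *faithful* for a regular problem (P) if its global minimizers are exactly the global solutions of (P), and every point of $\mathcal L$ is a local minimizer of $F$.

**DEFINITION 2.** A faithful function is *strongly exact* if all its local minimizers belong to $\mathcal L$.

A family $F(\cdot\,;\varepsilon)$ is strongly exact according to [5, Def. 3] precisely when its members satisfy Definition 2 for all small $\varepsilon$.

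Given a box and a function $F$ of class $C^s$ near it, let $\omega$ be the modulus of continuity, on the box, of the $s$th derivative of $F$ in the norm of multilinear forms. Thus $\omega(\delta)\to0$ as $\delta\to0$.

**LEMMA 4.** *Let $a,b$ be points of the box at distance $\delta>0$. Assume that $s=2$ and both are stationary points of $F$, or that $s=3$ and both are unconstrained local minimizers of $F$. Then*

$$
|F(a)-F(b)|\le\omega(\delta)\,\delta^s.
$$

*Proof.* Put $\sigma(t):=F(a+t(b-a)/\delta)$. Since $\sigma'(0)=\sigma'(\delta)=0$, the function $\sigma''$ has a zero in $(0,\delta)$. If $s=3$, we also have $\sigma''(0)\ge0$ and $\sigma''(\delta)\ge0$. Then $\sigma''$ attains its minimum over $[0,\delta]$ at an interior point, where $\sigma'''$ vanishes.

In both cases each of $\sigma',\dots,\sigma^{(s)}$ has a zero in $[0,\delta]$. Hence $|\sigma^{(s)}|\le\omega(\delta)$, and $s$ integrations give the assertion. □

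Local solutions of a constrained problem need not satisfy this estimate. We shall exploit the identity

$$
(\xi-\alpha)^2+4\xi\eta=\alpha^2+\xi(\xi+4\eta-2\alpha).\tag{2}
$$

On the quadrant $\xi,\eta\ge0$, with $\alpha>0$, this function has the local minimizers $(\alpha,0)$ and $(0,\alpha)$, with values $0$ and $\alpha^2$.

*Example.* Let $\alpha:\mathbb R\to[0,1]$ be of class $C^\infty$ and equal to a constant $\rho_j>0$ near $1/j$, where $\rho_j\to0$. Minimize $f=(\xi-\alpha(z))^2+4\xi\eta$ over $[0,1]^3$. By (2), the points $(\rho_j,0,1/j)$ and $(0,\rho_j,1/j)$ are local solutions. If a faithful $C^2$ function agreed with $f$ on $\mathcal L$, Lemma 4 would give $1\le2\omega(\sqrt2\rho_j)$ for all $j$, which is impossible.

Agreement with $f$ on $\mathcal L$ is one of the sufficient conditions of [5, Thm. 3], but it is not part of the definition of exactness. Indeed, § 6 shows that the problem in the example has a strongly exact function of class $C^\infty$. To exclude all $C^2$ functions, we must arrange such pairs so that no change of values can help.

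## 4. Staircase functions

In each dimension $d$ we put $Q:=[-1,1]^d$, $e:=(1,0,\dots,0)'$, and $\phi(z):=\chi(z_1)$. Here $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Smooth means of class $C^\infty$, and $\|v\|_k$ is the largest supremum norm of a partial derivative of $v$ of order at most $k$.

A *cell* of size $\ell$ is a cube $T(Q)\subset[-\frac12,\frac12]^d$, where $T(z)=c+\ell z$. Its *entry* is $T(-e)$ and its *exit* is $T(e)$. A *pattern* is a smooth function $v:\mathbb R^d\to[0,1]$ such that $v-\phi$ has compact support in $\mathring Q$.

**DEFINITION 3.** A *staircase* of $N$ steps for a function $u$ consists of:

(i) disjoint cells $T_0(Q),\dots,T_{N-1}(Q)$ of equal size, with $u\circ T_i=(i+\phi)/N$ on $Q$;

(ii) $N+1$ polygonal paths in $\mathring Q\cup\{-e,e\}$, called *links*, near each of which $u$ is constant. They avoid the interiors of the cells, and join $-e$ to the first entry, each exit to the next entry, and the last exit to $e$.

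To *insert* a pattern $v$ in the staircase is to add to $u$ the function $N^{-1}\sum_i(v-\phi)\circ T_i^{-1}$. Afterwards $u\circ T_i=(i+v)/N$ on $Q$, so the bounds $0\le u\le1$ are preserved. The added function is supported in a compact subset of the interiors of the cells. If the cells have size $\ell$, its norm $\|\cdot\|_k$ is at most

$$
N^{-1}\ell^{-k}\|v-\phi\|_k.\tag{3}
$$

Several staircases are *separated* if all their cells are pairwise disjoint and none of their links meets the interior of any of these cells.

**LEMMA 5.** *Let $d\ge3$ and $q\ge1$ be integers. There are patterns $u_j$ on $\mathbb R^d$ and staircases $S_j,S_j^*$, $j\ge1$, such that:*

(a) *$S_j$ and $S_j^*$ each have $q^{dj}$ cells, of size $(8q)^{-j}$;*

(b) *$S_1^*,\dots,S_j^*,S_j$ are separated staircases for $u_j$;*

(c) *$u_{j+1}$ is obtained from $u_j$ by inserting $u_1$ in $S_j$; the cells of $S_{j+1}$ and $S_{j+1}^*$ lie in the interiors of the cells of $S_j$, and their links lie in the union of the links and cells of $S_j$;*

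(d) *$\|u_{j+1}-u_j\|_k\le C(8^kq^{k-d})^j$, with $C$ independent of $j$.*

*Proof.* Put $N=q^d$. Divide $[-\frac12,\frac12]^d$ into $(2q)^d$ equal cubes, and place a concentric cell of size $1/(8q)$ in $2N$ of them. Arrange these disjoint cells in two sequences of length $N$.

The complement of the cells in $\mathring Q$ is connected, and since $d\ge3$ it remains connected when finitely many polygonal arcs are removed. We can therefore choose the links of both sequences so that, apart from their endpoints, they lie in this complement and are pairwise disjoint.

Prescribe $u_1=\phi$ near $\mathbb R^d\setminus\mathring Q$. For each sequence, counting from zero, prescribe $u_1=(i+\phi\circ T_i^{-1})/N$ near the $i$th cell and $u_1=i/N$ near the $i$th link. These closed sets meet only at endpoints of links, and the prescriptions agree near those points. A partition of unity gives a pattern $u_1$ with two separated staircases $S_1,S_1^*$.

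Now insert $u_1$ in $S_j$. Each cell of $S_j$ receives a copy of $S_1$ and a copy of $S_1^*$. On the $l$th cell of either copy within the $i$th cell of $S_j$, the new function equals $(iN+l+\phi)/N^{j+1}$ in the coordinates of the smaller cell. Hence the copies of $S_1$, joined by the links of $S_j$, form a staircase $S_{j+1}$. The copies of $S_1^*$, joined by the same links, form $S_{j+1}^*$.

The insertion changes nothing near the earlier links or near the cells of $S_1^*,\dots,S_j^*$. This proves (a)–(c) by induction, and (d) follows from (3). □

We apply the lemma twice. In dimension $k+1$ the functions $u_j$ converge, and the staircases $S_j^*$ remain available for further use. In dimension $k$ the bound (d) grows with $j$, but at a rate independent of $q$. This allows us to divide each step of $S_j^*$ into very many smaller ones.

**PROPOSITION 1.** *Let $s\in\{2,3\}$. There are functions $u,\alpha:\mathbb R^{k+1}\to[0,1]$ of class $C^k$, integers $N_j\to\infty$, and polygonal paths $\Gamma_j\subset Q$ from $-e$ to $e$, such that the following hold with $\rho_j:=N_j^{-1/s}$.*

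(a) *$u(-e)=0$, $u(e)=1$, and $\alpha(\pm e)=0$.*

(b) *$\Gamma_j$ consists of $N_j+1$ "level" paths, near each of which $u$ is constant, alternating with $N_j$ "rising" segments, near each of which $u+\alpha^s$ is constant.*

(c) *On each rising segment of $\Gamma_j$ we have $\alpha\le\rho_j$, with $\alpha=\rho_j$ at the initial point and $\alpha=0$ near the final point. The common length of these segments tends to zero as $j\to\infty$.*

(d) *The closure $\Gamma$ of $\bigcup_j\Gamma_j$ has measure zero.*

*Proof.* Put $q:=2\cdot64^k$ and $p:=(8q)^3$.

*Step 1: a pattern with many steps.* Apply Lemma 5 in $\mathbb R^k$ with parameter $p$. It gives a pattern $v_j$ with a staircase of $M_j:=p^{kj}$ cells, and $\|v_j-\phi\|_k\le C8^{kj}$.

Let $b:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on $[-\frac34,\frac34]^k$, and compactly supported in $(-1,1)^k$. The pattern $\hat\phi:=\phi+(1-\phi)b$ equals $1$ near the segment $[0,e]$, whereas $\phi$ vanishes near $[-e,0]$. Let $\hat v_j$ be obtained from $v_j$ by inserting $\hat\phi$ in its staircase. By (3), $\|\hat v_j-\phi\|_k\le C8^{kj}$.

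Choose smooth functions $\kappa,\tau:\mathbb R\to[0,1]$ as follows. The function $\kappa$ equals $1$ near $0$ and has compact support in $(-\frac12,\frac12)$. The function $\tau$ equals $1$ on $[-\frac34,\frac34]$ and has compact support in $(-1,1)$. For $(\zeta,\theta)\in\mathbb R^k\times\mathbb R$ define

$$
H_j(\zeta,\theta):=(1-\tau(\theta))\phi(\zeta)+\tau(\theta)\big[\kappa(\theta)^sv_j(\zeta)+(1-\kappa(\theta)^s)\hat v_j(\zeta)\big],
$$

$$
a(\zeta,\theta):=\kappa(\theta)b(\zeta).
$$

Then $H_j$ is a pattern on $\mathbb R^{k+1}$, and $\|H_j-\phi\|_k\le C8^{kj}$.

*Step 2: a path for this pattern.* We go from $(-e,0)$ to $(e,0)$ by following the links of $v_j$ in the hyperplane $\theta=0$. Near a link, $v_j$ and $\hat v_j$ equal the same constant, so $H_j$ is constant. Let $\zeta^-,\zeta^0,\zeta^+$ be the entry, center and exit of the $i$th cell. We cross this cell along the four segments

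$$
(\zeta^-,0)\to(\zeta^0,0)\to(\zeta^0,\tfrac12)\to(\zeta^+,\tfrac12)\to(\zeta^+,0).
$$

Near the first segment, $H_j=v_j=i/M_j$. Near the third, $H_j=\hat v_j=(i+1)/M_j$. Near the fourth, $H_j=v_j=\hat v_j=(i+1)/M_j$. Near the second we have $v_j=i/M_j$, $\hat v_j=(i+1)/M_j$, and $a=\kappa$, so that

$$
H_j+\frac{a^s}{M_j}=\frac{i+1}{M_j}.\tag{4}
$$

Moreover, $a=1$ at the initial point of the second segment, and $a=0$ near its final point.

*Step 3: the functions $u$ and $\alpha$.* Apply Lemma 5 in $\mathbb R^{k+1}$ with parameter $q$. Since $q>8^k$, the functions $u_j$ converge in $C^k$. By Lemma 5(c), all changes made after stage $j$ are confined to one compact subset of the interiors of the cells of $S_j$. Hence the $S_j^*$ are separated staircases for the limit.

Let $u$ be obtained from this limit by inserting $H_j$ in $S_j^*$ for every $j$. By (3), the $j$th added term has norm at most

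$$
C\,q^{-(k+1)j}(8q)^{kj}8^{kj}=C(64^k/q)^j=C2^{-j}.
$$

Thus $u$ is of class $C^k$.

Put $N_j:=q^{(k+1)j}M_j$, and define

$$
\alpha:=\sum_j\rho_j\sum_{T}a\circ T^{-1},
$$

where the inner sum runs over the cells $T(Q)$ of $S_j^*$. All the summands have disjoint supports. Since $\rho_j\le N_j^{-1/3}\le q^{-j}(8q)^{-kj}$, the $j$th term has norm at most $Cq^{-j}$. Thus $\alpha$ is also of class $C^k$. Both functions take values in $[0,1]$, and (a) holds.

*Step 4: the paths.* Let $\Gamma_j$ follow the links of $S_j^*$ and cross each of its cells along the image of the path of Step 2. The rising segments are the images of the second segments in that step. There are $N_j$ of them, each of length $(8q)^{-j}/2$. On the $l$th cell $T(Q)$ of $S_j^*$ we have

$$
(u+\alpha^s)\circ T=q^{-(k+1)j}\big(l+H_j+a^s/M_j\big).
$$

Therefore (b) and (c) follow from Step 2 and (4).

Finally, for every $j$ the set $\Gamma$ is contained in the union of finitely many polygonal paths and the cells of $S_j$. These cells have total volume $2^{k+1}8^{-(k+1)j}$, which proves (d). □

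## 5. Problems without smooth exact penalty functions

Throughout this section $z$ ranges over the box $Z:=[-2,2]^{k+1}$. We begin with the main example.

**PROPOSITION 2.** *Let $u,\alpha$ be given by Proposition 1 with $s=2$, and consider the minimization of*

$$
f(\xi,\eta,z):=u(z)+(\xi-\alpha(z))^2+4\xi\eta
$$

*over $[0,1]^2\times Z$. Then $x^-:=(0,0,-e)$ is a global solution, and $x^+:=(0,0,e)$ is not. Every function $F$ of class $C^2$ near the box that is stationary at all local solutions satisfies $F(x^+)=F(x^-)$.*

*Proof.* On the box we have $f\ge u\ge0$, while $f(x^-)=0$ and $f(x^+)=1$. The following points are local solutions:

* (A) $(\alpha(z),0,z)$, if $u$ is constant near $z$;
* (B) $(0,\rho_j,z)$, if $u+\alpha^2$ is constant near $z$ and $\alpha(z)<2\rho_j$;
* (C) $(0,\eta,z)$ with $0\le\eta\le1$, if $u$ is constant and $\alpha=0$ near $z$.

For (A) and (C), this follows from the inequality $f\ge u$, which is an equality at these points. For (B), it follows from (2), because $\xi+4\eta-2\alpha>0$ near the point.

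Fix $j$. Lift each level path of $\Gamma_j$ by (A), and each rising segment by (B). At the final point of a rising segment, pass from $\eta=\rho_j$ to $\eta=0$ through points of type (C). This leads to the lift of the next level path.

We obtain a route from $x^-$ to $x^+$ that consists of local solutions and is piecewise $C^1$, apart from $N_j$ jumps. Each jump occurs at the initial point $z$ of a rising segment, and goes from $(\rho_j,0,z)$ to $(0,\rho_j,z)$.

Since $\nabla F=0$ along the route, $F$ is constant between the jumps. Applying Lemma 4 to each jump gives

$$
|F(x^+)-F(x^-)|\le N_j\cdot2\rho_j^2\,\omega(\sqrt2\rho_j)=2\,\omega(\sqrt2\rho_j).
$$

The right-hand side tends to zero as $j\to\infty$. □

The local solutions used in this proof are not strict, but the obstruction does not depend on that feature. A local solution $\bar x$ has *quadratic growth* if, for some $c>0$, we have $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ at all nearby feasible points. Under the LICQ this is equivalent to the usual second order sufficient condition [2].

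**PROPOSITION 3.** *A smooth function can be added to the objective of Proposition 2 so that $x^-$ remains a global solution, $x^+$ is still not one, and $F(x^+)=F(x^-)$ holds for every $F$ of class $C^2$ near the box that is stationary at all local solutions with quadratic growth.*

*Proof.* On the $j$th route choose a finite sequence of points from $x^-$ to $x^+$, such that consecutive distances are less than $2\rho_j$ and the sum of their squares is less than $3$. This is possible because the jumps contribute $2$ to the sum and the rest of the route has finite length.

The conditions on $z$ in (A)–(C) are open, and $\Gamma$ has empty interior. We can therefore move each chosen point by less than $1/j$, preserving its type and the two strict bounds, so that its $z$-component lies outside $\Gamma$.

Let $X$ be the set of all the resulting points, for all $j$. Its accumulation points have their $z$-components in $\Gamma$. Hence each $y\in X$ is isolated in $\bar X$. Also, $x^\pm\in\bar X$. Choose smooth functions $\beta_y\ge0$ with compact support, equal to $1$ near $y$ and vanishing on $\bar X\setminus\{y\}$. For sufficiently small coefficients $c_y>0$, the function

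$$
\beta(x):=\sum_{y\in X}c_y\,\beta_y(x)\|x-y\|^2
$$

is smooth and nonnegative, and it vanishes on $\bar X$.

The objective $f+\beta$ is nonnegative on the box and has the values $0$ and $1$ at $x^-$ and $x^+$. Every point of $X$ is now a local solution with quadratic growth. By Lemma 4, the values of $F$ at the first and last points of the $j$th sequence differ by at most $3\omega(2\rho_j)$. These points converge to $x^-$ and $x^+$, which proves the assertion. □

With one variable fewer, a single bound takes the place of the corner, and the obstruction appears in the third derivatives.

**PROPOSITION 4.** *Let $u,\alpha$ be given by Proposition 1 with $s=3$. The problem of minimizing*

$$
f(\xi,z):=u(z)+\xi\big(2\xi^2-5\alpha(z)\xi+4\alpha(z)^2\big)
$$

*over $[0,1]\times Z$ has no faithful function of class $C^3$.*

*Proof.* The quadratic form $2\xi^2-5\alpha\xi+4\alpha^2$ is positive definite, so $f\ge u$ on the box. Thus $(0,z)$ is a local solution whenever $u$ is constant near $z$. The point $(0,-e)$ is a global solution, and $(0,e)$ is not. We also have

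$$
f=u+\alpha^3+(\xi-\alpha)^2(2\xi-\alpha).
$$

Consider an open subset of $Z$ on which $u+\alpha^3$ is constant. For $z$ in this set, $(\alpha(z),z)$ is a local solution if $\alpha(z)>0$, and also if $\alpha$ vanishes near $z$. Such points $z$ are dense in the set. By continuity, a faithful function $F$ of class $C^3$ is stationary at $(\alpha(z),z)$ for every $z$ on a rising segment.

Lift the level paths of $\Gamma_j$ by $z\mapsto(0,z)$, and the rising segments by $z\mapsto(\alpha(z),z)$. Along the resulting route, $F$ changes only at the $N_j$ jumps from $(0,z)$ to $(\rho_j,z)$. Both ends of each jump are local solutions, so Lemma 4 gives

$$
|F(0,e)-F(0,-e)|\le N_j\rho_j^3\,\omega(\rho_j)=\omega(\rho_j)\to0.
$$

Hence $(0,e)$ is a global minimizer of $F$, a contradiction. □

The negative results are collected in the following theorem.

**THEOREM 1.** *Let $n>k\ge3$. There is a function $f\in C^k(\mathbb R^n)$ and a box such that the minimization of $f$ over the box has no faithful function of class $C^{r(n,k)+1}$, whatever compact neighborhood $\mathcal D$ of the box is chosen. In particular, it has no strongly exact function of that class.*

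*Proof.* For $n=k+3$, Proposition 2 shows that $x^+$ would be a global minimizer of any faithful $C^2$ function. For larger $n$, add bounded variables on which $f$ does not depend, and hold them fixed in the argument. For $n=k+2$, apply Proposition 4.

For $n=k+1$ we use the classical consequence of Whitney's construction. Minimize $u$ over $Z$, and suppose that $F$ is faithful and of class $C^{k+1}$. Then $F(-e)<F(e)$. By Morse's theorem, the values of $F$ at its stationary points in $Z$ form a compact null set. This set omits some open interval between $F(-e)$ and $F(e)$.

The level paths of $\Gamma_j$ consist of local solutions, so $F$ is stationary and constant on each of them. Hence $F$ crosses the whole omitted interval along a single rising segment. For large $j$ this contradicts the uniform continuity of $F$ on $Z$. □

## 6. Exact penalty functions of optimal smoothness

In this section (P) is a regular problem. We first show that the finiteness assumption on the local solutions in [5, Thms. 4(b), 6(b)] is not needed in this setting. For $J$ the argument is the standard one based on an error bound (see [3]).

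**PROPOSITION 5.** *For all sufficiently small $\varepsilon$, the functions $J$ and $W$ are strongly exact. The gradient of $W$ is locally Lipschitz.*

*Proof.* By Lemma 1(a), it suffices to find one threshold for $\varepsilon$ below which every $\bar x\in\mathcal L$ is a local minimizer.

Let $y$ be a feasible point nearest to $x\in\mathcal D$. By Lemma 2 and the Lipschitz continuity of $f$ on $\mathcal D$, we have $J(x;\varepsilon)\ge f(y)$ for all $\varepsilon$ below a threshold independent of $x$. Since $y\to\bar x$ as $x\to\bar x$, the assertion for $J$ follows.

For $W$, put $h:=-A'B^{-1}w$, with all quantities evaluated at $x\in\mathcal D$. The constants below are independent of $x$ and of $\varepsilon\in(0,1]$. We have $\|h\|\le C\|w\|$ and

$$
\nabla f'h=\lambda'w,\qquad Ah=-w+\gamma^2\operatorname{diag}(g_i^2)B^{-1}w.
$$

The numbers $t_i:=w_i-g_i$ are nonnegative and bounded, and $g_i^2\le2t_i^2+2\|w\|^2$. Taylor's formula therefore gives

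$$
g_i(x+h)\le-t_i(1-C\|w\|)+C\|w\|^2.
$$

When $\|w\|$ is small, Lemma 2 yields a point $y\in\mathcal F$ with $\|y-x-h\|\le C\|w\|^2$. Consequently,

$$
f(y)\le f(x)+\lambda'w+C\|w\|^2\le W(x;\varepsilon)
$$

provided that $\varepsilon\le1/C$. As $x\to\bar x$, Lemma 1(c) gives $w\to0$, and hence $y\to\bar x$. Thus $W(x;\varepsilon)\ge f(\bar x)=W(\bar x;\varepsilon)$ near $\bar x$.

The last assertion follows from $\lambda\in C^2$ and the identity

$$
W=f+\frac1\varepsilon\sum_i\max\Big[0,g_i+\frac\varepsilon2\lambda_i\Big]^2-\frac\varepsilon4\|\lambda\|^2.\qquad\square
$$

In low dimension we can gain smoothness by changing the values of the function. We sum functions that each vary across one band of values, a device familiar from the construction of Lyapunov functions [4]. The results are existence statements, since they use the values of $f$ at the Kuhn–Tucker points.

Let $n\le k+2$ and $\nu:=\max[0,n-k]$. Let $E$ consist of $f(\mathcal T_\nu)$ together with the optimal value. By Lemma 3, $E$ is compact and has empty interior. Cover $\mathbb R\setminus E$ by intervals $I_i=(t_i-\delta_i,t_i+\delta_i)$, $i\ge1$, such that the intervals $[t_i-3\delta_i,t_i+3\delta_i]$ avoid $E$ and form a locally finite family in $\mathbb R\setminus E$.

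Choose smooth nondecreasing functions $\psi_i:\mathbb R\to[0,1]$ whose derivatives are positive exactly on $(t_i-2\delta_i,t_i+2\delta_i)$. For any coefficients $0<c_i\le2^{-i}$, the function

$$
\psi:=\sum_ic_i\psi_i\tag{5}
$$

is continuous and strictly increasing.

**PROPOSITION 6.** *There is a strongly exact function of class $C^\infty$ if $n\le k$, and of class $C^k$ if $n=k+1$.*

*Proof.* Put $r=r(n,k)$, and fix $\varepsilon$ so that Lemma 1 and Proposition 5 apply. Write $J=\max_{0\le l\le m}f_l$, where $f_0=f$ and $f_l=f+g_l/\varepsilon$.

By Lemma 1(b), each $x\in\mathcal D\setminus\mathcal T$ has a direction of strict descent for all the $f_l$ that attain the maximum at $x$. The same direction has this property at nearby points. A partition of unity gives a continuous vector field $V$ on $\mathcal D\setminus\mathcal T$ such that

$$
\nabla f_l(x)'V(x)<0\quad\text{whenever } f_l(x)=J(x).\tag{6}
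$$

Let $\Sigma_i:=\{x\in\mathcal D:|J(x)-t_i|\le3\delta_i\}$. We claim that there is a function $J_i\in C^r(\mathbb R^n)$ with

$$
|J_i-J|<\delta_i\ \text{ on }\mathcal D,\qquad \nabla J_i'V<0\ \text{ on }\Sigma_i\setminus\mathcal T,\qquad J_i=J\ \text{ near }\Sigma_i\cap\mathcal T.\tag{7}
$$

Convolve the maximum function on $\mathbb R^{m+1}$ with a smooth even probability density supported in $[-\delta,\delta]^{m+1}$, and evaluate the result at $(f_0,\dots,f_m)$. This gives a $C^k$ function within $\delta$ of $J$. Its gradient is a convex combination of those $\nabla f_l$ for which $f_l\ge J-2\delta$. It equals $f$ wherever $\max_lg_l<-2\varepsilon\delta$.

By the choice of $E$, no constraint is active on the compact set $\Sigma_i\cap\mathcal T$. For small $\delta$, the smoothed function therefore equals $f=J$ on a fixed open neighborhood $O$ of this set. The descent inequality in (7) follows directly from (6) on $O$. On $\Sigma_i\setminus O$ it follows from (6) by compactness, for small $\delta$. If $n\le k$, then $\Sigma_i\cap\mathcal T$ is empty, and a further mollification in $x$ gives a $C^\infty$ function satisfying (7). This proves the claim.

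Define

$$
F:=\sum_ic_i\,\psi_i\circ J_i,
$$

with the $c_i$ so small that the series of derivatives of each finite order not exceeding $r$ converges uniformly on $\mathcal D$. Then $F$ is of class $C^r$. We show next that

$$
\operatorname{sign}(F(x)-\psi(t))=\operatorname{sign}(J(x)-t)\qquad\text{for } t\in E,\ x\in\mathcal D.\tag{8}
$$

Each $\psi_i$ is constant on $[t-\delta_i,t+\delta_i]$. Hence $J(x)\ge t$ implies $\psi_i(J_i(x))\ge\psi_i(t)$ for all $i$. If $J(x)>t$, some $I_i$ meets $(t,J(x))$. For this index we have $t<t_i-3\delta_i$ and $J_i(x)>t_i-2\delta_i$, so the inequality is strict. The reverse inequalities are symmetric, and (8) follows.

Since $E$ contains the optimal value, (8) shows that $F$ and $J$ have the same global minimizers. To compare their local minimizers, let $x\in\mathring{\mathcal D}$ and distinguish three cases.

If $J(x)\in E$, then by (8) the point $x$ is a local minimizer of both functions or of neither.

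If $J(x)\notin E$ and $x\notin\mathcal T$, then (7) shows that every term of the series for $\nabla F(x)'V(x)$ is nonpositive. Any term with $J(x)\in I_i$ is negative. Thus $x$ is a local minimizer of neither function.

If $J(x)\notin E$ and $x\in\mathcal T$, observe that $\psi_i\circ J_i=\psi_i\circ J$ on $\mathcal D\setminus\Sigma_i$. By local finiteness and the last property in (7), we have $F=\psi\circ J$ near $x$. Again $x$ is a local minimizer of both functions or of neither.

Since $J$ is strongly exact, so is $F$. □

**PROPOSITION 7.** *If $n=k+2$, there is a faithful function of class $C^2$.*

*Proof.* We first show that for each $i$ there is a constant $L_i$ such that

$$
|\psi_i(f(a))-\psi_i(f(b))|\le L_i\|a-b\|^3\qquad\text{for all } a,b\in\mathcal L.\tag{9}
$$

By compactness it suffices to prove this near each point $\bar x$ of $\bar{\mathcal L}\subset\mathcal T$. If $f(\bar x)\in E$, then $\psi_i\circ f$ is constant near $\bar x$. Otherwise at most one constraint is active at $\bar x$. After a local $C^k$ change of coordinates, the feasible set is then a half-space or the whole space.

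In these coordinates let $\delta=\|a-b\|>0$ and $\sigma(t)=f(a+t(b-a)/\delta)$, so that $|\sigma'''|\le C$. If $a$ and $b$ are both interior points or both boundary points, then $\sigma'(0)=\sigma'(\delta)=0$. If $a$ is a boundary point and $b$ is interior, then $\sigma'(\delta)=0$ and $\sigma''(\delta)\ge0$, whence

$$
0\le\sigma'(0)\le-\delta\sigma''(\delta)+C\delta^2\le C\delta^2.
$$

In every case the trapezoidal rule gives

$$
|\sigma(\delta)-\sigma(0)|\le\frac\delta2\,|\sigma'(0)+\sigma'(\delta)|+C\delta^3\le C\delta^3.
$$

This proves (9).

Choose the coefficients in (5) so that $\sum_ic_iL_i\le1$. Then $v:=\psi\circ f$ satisfies $|v(a)-v(b)|\le\|a-b\|^3$ on $\bar{\mathcal L}$.

Put $\Delta(x):=\operatorname{dist}(x,\bar{\mathcal L})$, and take a Whitney partition of unity $\{\theta_l\}$ on the complement of $\bar{\mathcal L}$ [15, Chap. VI]. The functions $\theta_l$ are smooth and nonnegative, and their supports have bounded overlap. The diameter $d_l$ of the support of $\theta_l$ is comparable to $\Delta$ on that support, and the derivatives of $\theta_l$ of order $j$ are $O(d_l^{-j})$. Let $a_l\in\bar{\mathcal L}$ be a point nearest to the support. Define $F:=v$ on $\bar{\mathcal L}$, and

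$$
F:=\sum_l\theta_l\,\big(v(a_l)+Md_l^3\big)\quad\text{elsewhere}.
$$

Let $y\in\bar{\mathcal L}$ be nearest to a point $x\notin\bar{\mathcal L}$. Whenever $x$ lies in the support of $\theta_l$, we have $|v(a_l)-v(y)|\le Cd_l^3$. For a sufficiently large constant $M$, it follows that

$$
0<F(x)-v(y)\le C\Delta(x)^3,\qquad\|\nabla F(x)\|\le C\Delta(x)^2,\qquad\|\nabla^2F(x)\|\le C\Delta(x).
$$

Together with the estimate for $v$, these bounds show that $F$ is of class $C^2$, with zero gradient and Hessian on $\bar{\mathcal L}$.

The point $y$ is feasible and $\psi$ is strictly increasing. The strict inequality above therefore shows that the global minimizers of $F$ are exactly the global solutions. Finally, if $x\to\bar x\in\mathcal L$, then $y\to\bar x$, so that $F(x)\ge v(y)\ge v(\bar x)=F(\bar x)$ near $\bar x$. □

Propositions 5–7 and Theorem 1 together give the following result.

**THEOREM 2.** *Let $k\ge3$, $n\ge1$, and $r\in\{1,2,\dots,\infty\}$.*

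(a) *Every regular problem* (P) *in $n$ variables with $C^k$ data has a faithful function of class $C^r$ if and only if $r\le r(n,k)$.*

(b) *The same equivalence holds for strongly exact functions, except possibly when $n=k+2$ and $r=2$.*

In particular, for $n\ge k+3$ the function $W$ of [9] and [5] already has as many continuous derivatives as any strongly exact penalty function can be guaranteed to have.
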